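# Policy Iteration for the Stochastic Linear Quadratic Optimal Control Problem: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Li, Li, Peng and Xu for policy iteration in infinite horizon stochastic linear quadratic control, with state and control in both drift and diffusion. The setting is theirs: a positive definite running cost, a mean-square stabilizing initial gain, and exact expectations. We show that every gain is stabilizing, that the value matrices decrease to the unique positive semidefinite solution of the Riccati equation, and that the limiting feedback is stabilizing and optimal. The only calculations are one use of Itô's formula and one completion of squares. No Lyapunov theorem, spectral theory, or result on Riccati equations is quoted.

**Index Terms.** Policy iteration, reinforcement learning, stochastic linear quadratic problem.

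## I. Introduction

Policy iteration is a basic method of reinforcement learning (RL). The controller measures the cost of its current policy, replaces the policy by one that is greedy for that cost, and repeats. Since costs can be measured along trajectories, part of the model may remain unknown.

For stochastic linear quadratic (SLQ) problems, Li *et al.* [1] proposed a version that evaluates each policy on a time window of fixed length and never uses the drift matrix $A$. Their main result [1, Theorem 2.2] is that, for a positive definite running cost and a stabilizing initial gain, the iterates converge to the solution of the stochastic algebraic Riccati equation (SARE) and yield the optimal control. This paper gives a simpler proof of that result and of the stability theorem [1, Theorem 2.1] on which it rests.

### A. Related Work

Policy iteration is due to Howard [2]. Kleinman [3] proved its convergence for deterministic LQ problems through a monotone sequence of solutions of Lyapunov equations. Wonham [4] and Kleinman [5] treated multiplicative noise, and Damm and Hinrichsen [6] gave a general theory based on resolvent positive operators. Vrabie *et al.* [7] used evaluation on a finite window for deterministic systems.

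The proof in [1] follows Kleinman's pattern. It converts the window equation into a Lyapunov recursion, and then carries out one matrix expansion for stability and another for monotonicity. It quotes the stochastic Lyapunov theorem and an optimality theorem from Ait Rami and Zhou [8]. Recent treatments use similar tools. Cao *et al.* [9], who also allow indefinite weights, condense the algebra into one identity. Their preliminaries include the solvability of the SARE, positivity of the inverse Lyapunov operator, and a Perron–Frobenius type theorem. Handwerker *et al.* [10] obtain the stability step for games from the Lyapunov criterion.

The closest argument to ours is that of Lee and Sutton [11] for deterministic nonlinear systems, where an optimal policy is assumed to exist. Two devices used below appear there: repeating the window to identify the solution of the evaluation equation, and Howard's comparison of costs along the trajectory of the new policy. The monotone limit is Kleinman's, and verification by completing the square is classical.

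### B. Motivation

The algorithm is stated in terms of costs along trajectories. The usual proof translates it into matrix equations and then needs outside theorems to translate back to stability and optimality. Working with costs throughout removes both translations.

The first translation is also delicate. In [1, Lemma 2.3], the Lyapunov equation is derived by letting the window length tend to zero, although the algorithm imposes its equation for a single length. For a single length the implication depends on stability, as Section III-B shows. Our proof keeps the window fixed.

### C. Contribution

The individual devices are classical. The contribution is an arrangement in which two short lemmas replace all the auxiliary theory.

(i) One observation settles policy evaluation: under a stabilizer, no nonzero quadratic form is conserved in mean over a window. This gives existence, uniqueness and the Lyapunov equation together.

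(ii) One inequality settles policy improvement: the new policy costs no more than the form that produced it. This gives stability and monotonicity of the iterates, and also definiteness and stability in the limit. The convergence proof never expands a difference of iterates.

(iii) Solvability of the SARE, uniqueness of its positive semidefinite solution, and uniqueness of the optimal control are obtained as conclusions.

Section II states the problem and gives the whole proof. Section III records two consequences for implementation and two examples, none of which the proof uses.

*Notation.* We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices with the semidefinite order, and

$$P[x]:=x^\top Px .$$

The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The process $W$ is a scalar Brownian motion with augmented filtration $\{\mathcal F_s\}$, and $\mathbb E_t$ is expectation given $\mathcal F_t$.

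## II. Convergence of the Online Algorithm for the Stochastic LQ Problem

Fix $t\ge0$ and consider

$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x\in\mathbb R^n, \tag{1}$$

with constant matrices $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$. A control is a progressively measurable process $u$ with $\mathbb E\int_t^T|u|^2ds<\infty$ for all finite $T$. Under a feedback $u=KX$, the state is a time-homogeneous Markov process independent of $\mathcal F_t$, so $\mathbb E_t$ may be replaced by $\mathbb E$.

**Definition 2.1.** A matrix $K\in\mathbb R^{m\times n}$ is a *stabilizer* if the feedback $u=KX$ gives $\mathbb E|X(s)|^2\to0$ as $s\to\infty$, for every $x$.

**Assumption 2.1.** System (1) has a stabilizer.

For symmetric $Q,R$ and $S\in\mathbb R^{m\times n}$, set

$$\ell(x,u)=Q[x]+2u^\top Sx+R[u],\qquad J(t,x;u)=\mathbb E_t\int_t^\infty \ell(X,u)\,ds .$$

Let $J_K(x)$ be the cost of the feedback $u=KX$. A control is *admissible* if $\mathbb E\int_t^\infty|u|^2ds<\infty$ and $\mathbb E|X(s)|^2\to0$. It need not be a feedback.

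**Problem (SLQ).** Minimize $J(t,x;u)$ over admissible controls. The infimum is denoted by $V(t,x)$.

**Assumption 2.2.** $R>0$ and $Q-S^\top R^{-1}S>0$.

Let $\delta>0$ be the least eigenvalue of $Q-S^\top R^{-1}S$. Since $\min_u\ell(x,u)=(Q-S^\top R^{-1}S)[x]$ and $X$ has continuous paths, every control satisfies

$$J(t,x;u)\ \ge\ \delta\,\mathbb E_t\int_t^\infty|X|^2ds, \tag{2}$$

and the right side is positive when $x\ne0$.

Whenever $G_P:=R+D^\top PD>0$, and in particular for $P\ge0$, define

$$\mathcal K(P)=-G_P^{-1}(B^\top P+D^\top PC+S),$$

$$\mathcal R(P)=A^\top P+PA+C^\top PC+Q-\mathcal K(P)^\top G_P\,\mathcal K(P).$$

The SARE is $\mathcal R(P)=0$. (The term $PA$ is misprinted as $PA^\top$ in [1].)

**Algorithm 1** (from [1]). Choose a stabilizer $K^{(0)}$ and a length $\Delta t>0$. For $i=0,1,2,\dots$, perform two steps.

1. *Policy Evaluation.* With $K=K^{(i)}$ and $u=KX$, let $P^{(i+1)}$ be the solution $P\in\mathcal S^n$ of
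$$P[x]-\mathbb E\,P[X(t+\Delta t)]=\mathbb E\int_t^{t+\Delta t}\ell(X,KX)\,ds\quad\text{for all }x\in\mathbb R^n. \tag{3}$$
2. *Policy Improvement.* Set $K^{(i+1)}=\mathcal K(P^{(i+1)})$.

We omit the stopping test in order to study the whole sequence.

We now make the two calculations. For $P\in\mathcal S^n$, put

$$g_P(x,u)=2x^\top P(Ax+Bu)+P[Cx+Du],\qquad H_P=\ell+g_P .$$

For any control and any finite $T\geq t$, Itô's formula gives

$$\mathbb E_t\,P[X(T)]=P[x]+\mathbb E_t\int_t^T g_P(X,u)\,ds. \tag{4}$$

The stochastic integral drops out by the Burkholder–Davis–Gundy inequality and the standard bound $\mathbb E\sup_{t\le s\le T}|X(s)|^2<\infty$. Adding the running cost to both sides turns (4) into

$$\mathbb E_t\,P[X(T)]+\mathbb E_t\int_t^T\ell(X,u)\,ds=P[x]+\mathbb E_t\int_t^T H_P(X,u)\,ds. \tag{5}$$

The terms of $H_P$ that contain $u$ are $G_P[u]+2u^\top(B^\top P+D^\top PC+S)x$. When $G_P>0$, completing the square gives

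$$H_P(x,u)=\mathcal R(P)[x]+G_P[u-\mathcal K(P)x]. \tag{6}$$

Each step of the algorithm is handled by one lemma.

**Lemma 2.1 (Evaluation).** *Let Assumption 2.2 hold and let $K$ be a stabilizer. Then (3) has exactly one solution $P\in\mathcal S^n$. For all $x$, it satisfies*

$$H_P(x,Kx)=0\qquad\text{and}\qquad P[x]=J_K(x).$$

*Proof.* Use the feedback $u=KX$. Call $Z\in\mathcal S^n$ *conserved* if $\mathbb E\,Z[X(t+\Delta t)]=Z[x]$ for all $x$. For such $Z$, the Markov property and stability give

$$Z[x]=\mathbb E\,Z[X(t+k\Delta t)]\longrightarrow0\qquad(k\to\infty),$$

so $Z=0$. The difference of two solutions of (3) is conserved, which proves uniqueness.

By (4), any $Z$ with $g_Z(x,Kx)\equiv0$ is also conserved. Hence the linear map sending $Z\in\mathcal S^n$ to the quadratic form $x\mapsto g_Z(x,Kx)$ is injective. By equality of dimensions, it is onto the quadratic forms on $\mathbb R^n$. So some $P$ satisfies $g_P(x,Kx)\equiv-\ell(x,Kx)$, that is, $H_P(x,Kx)\equiv0$.

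For this $P$, the last integral in (5) vanishes. Taking $T=t+\Delta t$ gives (3), and letting $T\to\infty$ gives $P[x]=J_K(x)$. ∎

**Lemma 2.2 (Improvement).** *Let Assumption 2.2 hold, let $P\ge0$ satisfy $\mathcal R(P)\le0$, and put $K=\mathcal K(P)$. Then $J_K(x)\le P[x]$ for all $x$. Moreover, $P>0$ and $K$ is a stabilizer.*

*Proof.* Use the feedback $u=KX$. By (6), $H_P(x,Kx)\le0$. Drop the nonnegative first term of (5) and let $T\to\infty$ to get $J_K(x)\le P[x]$.

By (2), it follows that $P>0$ and that $\mathbb E|X(s)|^2$ is integrable on $[t,\infty)$. The nonnegative function $s\mapsto\mathbb E\,P[X(s)]$ is therefore integrable. It is nonincreasing by (4), because $g_P(x,Kx)\le-\ell(x,Kx)\le0$. So it tends to zero. Since $P>0$, $K$ is a stabilizer. ∎

Alternating the two lemmas shows that the algorithm is well defined.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and take any stabilizer $K^{(0)}$ and any $\Delta t>0$. Then each evaluation step of Algorithm 1 has a unique solution in $\mathcal S^n$, each $K^{(i)}$ is a stabilizer, and $P^{(i)}\ge P^{(i+1)}>0$ for all $i\ge1$.*

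*Proof.* Suppose $K^{(i)}$ is a stabilizer. By Lemma 2.1, $P^{(i+1)}$ exists, is unique and positive semidefinite, and satisfies

$$H_{P^{(i+1)}}(x,K^{(i)}x)=0\qquad\text{for all }x. \tag{7}$$

Then $\mathcal R(P^{(i+1)})\le0$ by (6). By Lemma 2.2, $P^{(i+1)}>0$ and $K^{(i+1)}$ is a stabilizer, which completes the induction. The two lemmas also give

$$P^{(i+2)}[x]=J_{K^{(i+1)}}(x)\le P^{(i+1)}[x].\qquad∎$$

We can now prove the main theorem.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, $P^{(i)}$ converges to a matrix $P>0$, which is the only positive semidefinite solution of the SARE. The gains $K^{(i)}$ converge to $K=\mathcal K(P)$, and $K$ is a stabilizer. Problem (SLQ) has value $V(t,x)=x^\top Px$, and its unique optimal control is*

$$u^*=KX^*=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)X^*,$$

*where $X^*$ solves (1) under the feedback $K$.*

*Proof.* For each $x$, the numbers $P^{(i)}[x]$ are nonnegative and nonincreasing. By polarization, $P^{(i)}$ converges to some $P\ge0$, and so $K^{(i)}\to K=\mathcal K(P)$. Passing to the limit in (7) gives $H_P(x,Kx)\equiv0$, which by (6) says that $\mathcal R(P)=0$. By Lemma 2.2, $P>0$, $K$ is a stabilizer and $J_K(x)<\infty$. In view of (2), $u^*$ is admissible.

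Now take any admissible $u$ and let $T\to\infty$ in (5). The first term tends to zero in $L^1$, and both integrals converge monotonically. By (6),

$$J(t,x;u)=P[x]+\mathbb E_t\int_t^\infty G_P[u-KX]\,ds .$$

Since $G_P>0$, the minimum is $P[x]$, attained exactly when $u=KX$ almost everywhere. By uniqueness for the closed-loop equation, this means $u=u^*$.

The argument from Lemma 2.2 onward used only $P\ge0$ and $\mathcal R(P)=0$. Hence every positive semidefinite solution of the SARE has quadratic form $V(t,\cdot)$ and equals $P$. ∎

This completes the proof of both theorems of [1]. Their extension to indefinite weights, under the hypothesis of [9, Theorem 1], follows by the known device of passing to an equivalent cost functional (see, for example, [12]).

**Corollary 2.1.** *Replace Assumption 2.2 by the existence of $\tilde P\in\mathcal S^n$ such that $H_{\tilde P}$ is a positive definite form in $(x,u)$. Require also $\mathbb E\int_t^\infty|X|^2ds<\infty$ for admissible controls, so that $J$ is defined. Then Theorems 2.1 and 2.2 hold with the statements of positivity and semidefiniteness applied to $P^{(i)}-\tilde P$ and $P-\tilde P$.*

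*Proof.* The running cost $\tilde\ell=H_{\tilde P}$ satisfies Assumption 2.2, and $H_P=\tilde\ell+g_{P-\tilde P}$. By (5), equation (3) says that $\mathbb E\int_t^{t+\Delta t}H_P(X,KX)\,ds=0$. Thus (3), $\mathcal K(P)$ and $\mathcal R(P)$ depend on $(\ell,P)$ only through $H_P$, and they are unchanged when $(\ell,P)$ is replaced by $(\tilde\ell,P-\tilde P)$. By (4), the new cost of an admissible control is $J(t,x;u)-\tilde P[x]$. Apply the two theorems to $\tilde\ell$. ∎

## III. Online Implementation of the Algorithm

### A. Online Implementation

In this subsection, Assumptions 2.1 and 2.2 hold and expectations are exact.

First, $n(n+1)/2$ initial states suffice for evaluation. Under a feedback, $X$ depends linearly on $x$, so both sides of (3) are quadratic forms in $x$. It is therefore enough to impose (3) at the points $e_a+e_b$, $1\le a\le b\le n$, where $e_1,\dots,e_n$ is the standard basis. If the system can be started from these points, the resulting square linear system is nonsingular at every iteration, by Theorem 2.1.

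Second, identity (5) gives a residual bound, of a kind familiar in dynamic programming, that can serve as a stopping test. For $i\ge1$, (6) and (7) show that

$$-\mathcal R(P^{(i)})=M_i:=(K^{(i)}-K^{(i-1)})^\top G_{P^{(i)}}(K^{(i)}-K^{(i-1)}).$$

The matrix $M_i$ tends to zero and can be computed without knowing $A$. By (6), $H_{P^{(i)}}(x,u)\ge-\|M_i\|\,|x|^2$. Apply (5) to $P^{(i)}$ and $u^*$, let $T\to\infty$, and use (2). With $P$ the limit in Theorem 2.2, this gives $P[x]\ge P^{(i)}[x]-\delta^{-1}\|M_i\|\,P[x]$. Therefore

$$P\ \le\ P^{(i)}\ \le\ \bigl(1+\delta^{-1}\|M_i\|\bigr)P. \tag{8}$$

### B. Numerical Examples

Let $n=m=1$, $A=S=0$ and $B=C=D=Q=R=1$. A gain $K$ is a stabilizer exactly when $K^2+4K+1<0$, and (3) then has the solution $-(1+K^2)/(K^2+4K+1)$. Here $\mathcal K(P)=-2P/(1+P)$, and the limit is $P=1$, $K=-1$. Starting from $K^{(0)}=-2$, we obtain the following values, with the last two columns rounded.

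| $i$ | $P^{(i)}$ | $K^{(i)}$ | $P^{(i)}-P$ | Bound from (8) |
|---|---|---|---|---|
| 1 | $5/3$ | $-5/4$ | $0.667$ | $1.5$ |
| 2 | $41/39$ | $-41/40$ | $0.0513$ | $0.104$ |
| 3 | $3281/3279$ | $-3281/3280$ | $0.00061$ | $0.00122$ |

The second example shows that, without stability, the window equation (3) does not imply the Lyapunov equation $H_P(x,Kx)\equiv0$. Take $n=3$, $C=0$, $K=0$, $\Delta t=1$ and

$$A=\begin{bmatrix}1&0&0\\0&-1&-2\pi\\0&2\pi&-1\end{bmatrix},\qquad e^{A}=\operatorname{diag}(e,e^{-1},e^{-1}).$$

No two eigenvalues of $A$ sum to zero, so the Lyapunov equation has a unique solution $P$. By (5), this $P$ solves (3). The nonzero form $Z[x]=x_1x_2$ is conserved, so $P+Z$ also solves (3), but it does not solve the Lyapunov equation. Stability excludes such forms, and this is the first step in the proof of Lemma 2.1.
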